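# Bounded-Prior Local Information Privacy with Several Records per User: Between Local and Central Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bounded-prior local information privacy (BP-LIP) limits how far a report can move an adversary's belief, for every prior in a given box. With one record per user, it is known to be within a factor of two in budget of local differential privacy (LDP). This paper determines its power, up to polynomial factors, when each user holds a fixed number $n$ of records. The records are drawn i.i.d. from a prior in the box and are protected individually. Each interval of the box has endpoints of bounded ratio, and $k$ denotes the alphabet size.**

There are three results. First, every BP-LIP protocol with $U$ users, however interactive, can be approximately simulated by a differentially private trusted curator with $\mathrm{poly}(U)\log k$ records. The factor $\log k$ is necessary already for $n=2$. Second, for every statistical task, a dimension defined by linear constraints determines the required number of users, up to a polynomial, a factor $\log k$ and a small change in failure probability. Third, the models form a strict hierarchy: for every $n$, some test needs $\Omega(k)$ users with $n$ records each, but only $O(\log k)$ users with $n+1$. Constants may grow exponentially or faster in $n$.

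## I. Introduction

Differential privacy (DP) [2] is used in two main settings. In the central setting a trusted curator sees the raw data. In the local setting each user perturbs her own data first. Removing the curator is expensive: LDP protocols are polynomially equivalent to statistical query algorithms, and some problems need exponentially more data locally than centrally [3].

Context-aware notions try to recover utility by using what is known about the prior. Local information privacy [4], [5] bounds the ratio between prior and posterior. Since the prior is rarely known exactly, Jiang, Li and Tandon [1] required this bound either for all priors in a box (BP-LIP) or for all priors (worst-case LIP, or WC-LIP). They proved that $\epsilon$-WC-LIP equals $\epsilon$-LDP, and that $\epsilon$-BP-LIP implies $2\epsilon$-LDP.

These theorems suggest that bounding the prior cannot overcome the limitations of the local model. However, they concern a report computed from a single record. The next example shows that this restriction matters.

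**Example 1.** *A record consists of $d$ yes/no answers. Every answer pattern has probability between $1/2$ and $3/2$ times the uniform value. A user holds three independent records. With probability $\rho=(e^\epsilon-1)/(e^\epsilon+3)$ she publishes their bitwise XOR, and otherwise a uniform string.*

Any two records act as an approximate one-time pad for the third, so each record satisfies the BP-LIP bound. The bias of each published bit is $\rho$ times the cube of the bias of the corresponding answer. Hence $O(\log d)$ users give all $d$ frequencies to constant accuracy. Under LDP or WC-LIP, $\Omega(d)$ such users are needed (Theorem 3). We ask how much of a trusted curator's power a bounded prior can supply.

Protecting records through the randomness of other records is the idea behind noiseless privacy [7] and synergistic disclosure [8], where XOR is the basic example. Record-level inferential privacy for *all* product priors is equivalent to DP [9], [10]. That equivalence uses priors that fix the other records, and a box excludes them. The axiomatic equivalence of [11] assumes strong composition, which BP-LIP lacks: the XOR of two records and the XOR of three together reveal a record. Recent results for priors bounded from below [6] treat one record per report. Feldman and Ghazi [12] found a hierarchy for LDP with several records per user, and showed that it collapses when density ratios are bounded, as they are here.

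This paper makes three contributions, for fixed $n$, a fixed budget and boxes of bounded ratio.

(1) We show that a central DP algorithm with $\mathrm{poly}(U)\log k$ records can simulate any BP-LIP protocol (Theorem 1). The dependence on $k$ is optimal for $n\ge2$ (Proposition 1).

(2) We characterize the number of users needed for any statistical task, up to a polynomial, a factor $\log k$ and a small change in failure probability (Theorem 2). Randomized response and one family of "substitution" mechanisms attain the upper bound.

(3) We prove exponential separations between BP-LIP and WC-LIP, between consecutive values of $n$, and between BP-LIP and central DP (Theorems 3 and 4).

The main technical step views the posterior given a report as a smooth decoder in the sense of Katz and Trevisan [14]. This lets us adapt the matrix methods used for two-query locally decodable codes [15], [16]. Those methods do not give comparable bounds for codes with more queries. They apply here for every $n$ because the records are independent before the report is seen.

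## II. Privacy Definitions

Let $\mathcal X$ be an alphabet of size $k\ge2$. Fix $\epsilon>0$ and write $K=e^\epsilon$. Total variation distance is $\mathrm{TV}$, and $\|\cdot\|$ applied to a matrix is the spectral norm.

**Differential Privacy:** This is the guarantee required of the trusted curator.

**Definition 1.** *An algorithm $\mathcal A$ on $N$ records is $(\epsilon',\delta)$-DP if $\Pr(\mathcal A(D)\in E)\le e^{\epsilon'}\Pr(\mathcal A(D')\in E)+\delta$ for all events $E$ and all $D,D'$ differing in one record. If $\delta=0$, it is $\epsilon'$-DP.*

**Local Protocols:** User $u\in\{1,\dots,U\}$ holds $S_u\in\mathcal X^n$. The users exchange public messages, using public and private coins, and may speak many times. The transcript $Y$ takes finitely many values. Grouping the message probabilities by speaker gives

$$\Pi(y\mid S_1,\dots,S_U)=\prod_u f_{u,y}(S_u),\qquad f_{u,y}\ge0. \tag{1}$$

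Put $\bar f_{u,y}(P)=E_{S\sim P^n}f_{u,y}(S)$. When all records are i.i.d. from $P$, the transcript has law $\Pi_P(y)=\prod_u\bar f_{u,y}(P)$. Transcripts that never occur are discarded. A *mechanism* $M$ is a protocol with one user, and $M_P$ is its output law.

**Bounded-Prior Local Information Privacy:** A box $R=\{P:a_x\le P(x)\le b_x\text{ for all }x\}$ of distributions is *$B$-bounded* if it is nonempty and $0<b_x\le Ba_x$ for all $x$. Any two priors in it differ pointwise by a factor of at most $B$.

**Definition 2.** *A protocol is $\epsilon$-BP-LIP for $R$ if, whenever all records are i.i.d. from some $P\in R$, every record $X$ satisfies*

$$e^{-\epsilon}\le\frac{\Pr(X=x)}{\Pr(X=x\mid Y=y)}\le e^{\epsilon}\quad\text{for all }x,y. \tag{2}$$

*It is $\epsilon$-WC-LIP if (2) holds for every $P$ of full support.*

For $n=U=1$ these are the notions of [1]. By (1), condition (2) is equivalent to

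$$K^{-1}\bar f_{u,y}(P)\le E_{P^n}[f_{u,y}(S)\mid S_i=x]\le K\bar f_{u,y}(P) \tag{3}$$

for all $u,y,i,x$, where $S_i$ denotes the $i$th record of the tuple $S$. Thus querying each user once, with an adaptively chosen BP-LIP mechanism, gives a BP-LIP protocol. A protocol that is $\epsilon$-DP in each record, and in particular an $\epsilon$-LDP protocol, is $\epsilon$-WC-LIP.

From now on $R$ is $B$-bounded. Our first theorem relates BP-LIP to central DP.

**Theorem 1.** *Let $\Pi$ be an $\epsilon$-BP-LIP protocol for $R$ with $U$ users and $n$ records per user. Let $\epsilon',\gamma\in(0,1]$. There is an $\epsilon'$-DP algorithm that takes*

$$N=O\!\left(\frac{K^3B^{3n}}{\epsilon'}\Big(\frac{nU}{\gamma}\Big)^{7}\ln k\right)$$

*i.i.d. records from any $P\in R$ and outputs $Q\in R$ such that $\mathrm{TV}(\Pi_P,\Pi_Q)\le\gamma$ with probability at least $1-\gamma$. The implied constant is absolute.*

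*Proof.* See Appendix A. □

The curator can then run $\Pi$ on synthetic users drawn from $Q$. The resulting transcript is within $2\gamma$ of the real one in total variation. This is possible even though the box may have dimension $k-1$, so that $P$ itself cannot be learned from so few records.

The proof rests on three lemmas, which are also used later. The first reduces a protocol to single users, in the spirit of the cut-and-paste arguments of [17].

**Lemma 1.** *For any protocol and $P,Q\in R$, let $L_u(y)=\bar f_{u,y}(P)/\bar f_{u,y}(Q)$. With expectations over $Y\sim\Pi_Q$,*

$$\mathrm{TV}(\Pi_P,\Pi_Q)\le\tfrac12\sum_uE|L_u-1|, \tag{4}$$

$$2\,\mathrm{TV}(\Pi_P,\Pi_Q)^2\le B^n\sum_uE(L_u-1)^2. \tag{5}$$

*Proof.* The measure $L_u\Pi_Q$ is the transcript law when user $u$ draws from $P$ and the others draw from $Q$. So $EL_u=1$. Also $\Pi_P=\Pi_Q\prod_uL_u$, and therefore

$$\mathrm{TV}(\Pi_P,\Pi_Q)=E\Big(1-\prod_uL_u\Big)_+\le\sum_uE(1-L_u)_+.$$

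This is (4). Next, $\mathrm{KL}(\Pi_Q\|\Pi_P)=\sum_uE[-\ln L_u]$. We have $-\ln L\le 1/L-1=-(L-1)+(L-1)^2/L$ and $L_u\ge B^{-n}$. Pinsker's inequality gives (5). □

Fix a reference prior $\pi\in R$. For a signed measure $h$ on $\mathcal X$, put $|h|_\pi^2=\sum_xh(x)^2/\pi(x)$. Then $|P|_\pi^2\le B$ for every $P\in R$.

The law $M_P$ is a polynomial of degree $n$ in $P$. The second lemma shows that privacy lets us control it by a linear function of $P$.

**Lemma 2.** *For every $\epsilon$-BP-LIP mechanism $M$ there are matrices $(A_x)_{x\in\mathcal X}$, with at most $nk^n$ rows and columns and $\|A_x\|\le\sqrt K$, such that for all $P,Q\in R$,*

$$\mathrm{TV}(M_P,M_Q)\le\frac n2B^{(n-1)/2}\Big\|\sum_x(P(x)-Q(x))A_x\Big\|. \tag{6}$$

*Proof.* Let $\nu=M_\pi$. Write $(x,z)_i$ for the tuple with $x$ in position $i$ and $z\in\mathcal X^{n-1}$ elsewhere. Define $T_{i,x}:L^2(\pi^{n-1})\to L^2(\nu)$ by

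$$(T_{i,x}F)(y)=\frac1{\nu(y)}\sum_z\pi^{n-1}(z)M(y\mid(x,z)_i)F(z).$$

By (3), $\sum_z\pi^{n-1}(z)M(y\mid(x,z)_i)\le K\nu(y)$. Cauchy–Schwarz then gives

$$\nu(y)(T_{i,x}F)(y)^2\le K\sum_z\pi^{n-1}(z)M(y\mid(x,z)_i)F(z)^2.$$

Summing over $y$ shows $\|T_{i,x}\|\le\sqrt K$. All these operators have range in the span of the $k^n$ functions $M(\cdot\mid S)/\nu$. Restrict the codomain to that span, choose orthonormal bases, and let $A_x$ be block diagonal with blocks $T_{1,x},\dots,T_{n,x}$.

Put $F_i=(P/\pi)^{\otimes(i-1)}\otimes(Q/\pi)^{\otimes(n-i)}$, which has $L^2$ norm at most $B^{(n-1)/2}$. Replacing $Q$ by $P$ one record at a time gives

$$\frac{M_P-M_Q}{\nu}=\sum_{i=1}^n\Big(\sum_x(P(x)-Q(x))T_{i,x}\Big)F_i.$$

Total variation is at most half the $L^2(\nu)$ norm of the left side, which proves (6). □

The third lemma uses two published inequalities.

- *Matrix series* [18, Theorem 4.1.1]. If $B_j$ are fixed $d_1\times d_2$ matrices and $g_j$ are independent standard Gaussians or uniform signs, then $E\|\sum_jg_jB_j\|\le(2\ln(d_1+d_2)\sum_j\|B_j\|^2)^{1/2}$.
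- *Dual Sudakov inequality* [19]. Let $G$ be a standard Gaussian vector in a finite-dimensional Euclidean space, and let $\|\cdot\|_*$ be a norm. The Euclidean ball of radius $r$ is covered by $\exp(Cr^2(E\|G\|_*)^2/\eta^2)$ balls of radius $\eta$ in $\|\cdot\|_*$, where $C$ is absolute.

**Lemma 3.** *Let $A_x$ have at most $\Delta$ rows and columns, with $\|A_x\|\le\sqrt K$. Define the seminorm $\|h\|_A=\|\sum_xh(x)A_x\|$ and put $\ell=\ln(2\Delta)$.*

*(a) $R$ is covered by $\exp(O(KB\ell/\eta^2))$ closed balls of radius $\eta$ in $\|\cdot\|_A$.*

*(b) The empirical distribution $\hat P$ of $N$ i.i.d. records from $P$ satisfies $E\|\hat P-P\|_A\le2\sqrt{2K\ell/N}$.*

*Proof.* A standard Gaussian vector for $|\cdot|_\pi$ is $G(x)=\sqrt{\pi(x)}\,g_x$. The matrix series bound gives $E\|G\|_A\le\sqrt{2K\ell}$. Add a small multiple of $|\cdot|_\pi$ to $\|\cdot\|_A$ to make it a norm, and apply dual Sudakov with $r=\sqrt B$. This proves (a).

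For (b), symmetrization bounds the expectation by $\frac2NE\|\sum_jg_jA_{X_j}\|$ with uniform signs $g_j$. Apply the matrix series bound conditionally on the records. □

## III. Privacy-Preserving Data Collection Model

### A. System and Threat Model

An untrusted curator runs a local protocol and computes an answer from the transcript. The users and the curator know the box $R$, but not the true prior $P\in R$.

The adversary sees the transcript and may know $P$ exactly. By (1), it gains nothing further from knowing the records of all other users. It is assumed not to know the target user's other records. The guarantee covers each record separately and relies on independence. It does not protect joint properties of a user's records.

### B. Problem Formulation

**Utility:** A *statistical task* consists of a family $\mathcal F\subseteq R$ and a set of valid answers for each $P\in\mathcal F$. This includes estimation, testing and learning.

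**Privacy:** Let $U_n(\beta)\ge1$ be the least number of users in an $\epsilon$-BP-LIP protocol, with $n$ records per user, whose answer is valid with probability at least $1-\beta$ for every $P\in\mathcal F$. Privacy must hold on all of $R$.

We will describe $U_n$ without reference to protocols. For $Q\in R$, let $\mathcal W_n(Q)$ be the polytope of symmetric real functions $w$ on $\mathcal X^n\times\mathcal X^n$ satisfying

$$\sum_{S:\,S_i=x}|w(S,S')|\le Q(x)\,Q^n(S')\quad\text{for all }i,x,S'. \tag{7}$$

Such a function pairs tuples so that neither tuple singles out any record of the other. With $F=P^n/Q^n-1$, define

$$\Phi_w(P,Q)=\sum_{S,S'}w(S,S')F(S)F(S').$$

**Definition 3.** *The substitution dimension $D_n(\beta)$ of a task is the infimum of the numbers $D\ge1$ with the following property. For every $Q\in R$ there are a finitely supported distribution $\lambda_Q$ on answers and a function $w_Q\in\mathcal W_n(Q)$ such that each $P\in\mathcal F$ satisfies at least one of:*

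*(i) an answer drawn from $\lambda_Q$ is valid for $P$ with probability at least $1-\beta$;*

*(ii) $\Phi_{w_Q}(P,Q)\ge1/D$.*

The quantifiers follow Feldman's characterization of statistical query complexity [13]. The polytope (7) is what captures BP-LIP.

### C. Main Results

We begin with a way of turning a one-sided bound into BP-LIP.

**Lemma 4.** *Let $W(y\mid S)\ge0$ with $\sum_yW(y\mid S)\le1$. Suppose a distribution $\nu$ satisfies $E_{P^n}[W(y\mid S)\mid S_i=x]\le\kappa\nu(y)$ for all $P\in R$ and all $i,x,y$. Put $\rho=(K-1)/(K+\kappa)$. The mechanism that outputs $y$ with probability $\rho W(y\mid S)$, and otherwise samples from $\nu$, is $\epsilon$-BP-LIP.*

*Proof.* The probability of $y$, with or without conditioning on $S_i=x$, lies between $(1-\rho)\nu(y)$ and $(1+\rho\kappa)\nu(y)$. The ratio of these bounds is $K$. □

The next two lemmas pass from protocols to the polytope and back.

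**Lemma 5.** *For every $\epsilon$-BP-LIP protocol with $U$ users and every $Q\in R$, there is a nonnegative $w\in\mathcal W_n(Q)$ such that*

$$2\,\mathrm{TV}(\Pi_P,\Pi_Q)^2\le KB^nU\,\Phi_w(P,Q)\quad\text{for all }P\in R.$$

*Proof.* Draw $Y\sim\Pi_Q$. Then draw $S,S'$ independently from the posterior, under $Q$, of user $u$'s records given $Y$. Let $w_u$ be the law of $(S,S')$. It is symmetric, and $S'$ has law $Q^n$. By (2), $\Pr(S_i=x\mid Y,S')\le KQ(x)$. Hence $w_u/K\in\mathcal W_n(Q)$.

The posterior is proportional to $Q^nf_{u,Y}$, so $L_u(Y)-1=E[F(S)\mid Y]$. Therefore $E(L_u-1)^2=\Phi_{w_u}(P,Q)$. Take $w=(KU)^{-1}\sum_uw_u$ and apply (5). □

**Lemma 6.** *For every $w\in\mathcal W_n(Q)$ there is an $\epsilon$-BP-LIP mechanism $M$ such that*

$$\mathrm{TV}(M_P,M_Q)\ge\frac{\rho}{2B^n}\Phi_w(P,Q)\quad\text{for all }P\in R,\qquad\rho=\frac{K-1}{K+2B^n}.$$

*Proof.* The output is a substitute tuple $S'$ and a sign $\sigma$. Set

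$$W(S',\sigma\mid S)=\frac{|w(S,S')|}{Q^n(S)}\mathbf 1\{\sigma=\operatorname{sign}w(S,S')\},$$

and let $\nu$ be $Q^n$ times a uniform sign. Summing (7) over $x$ and using symmetry shows that $W(\cdot\mid S)$ has mass at most one. Since $P\le BQ$, (7) also gives

$$E_{P^n}[W(S',\sigma\mid S)\mid S_i=x]\le B^{n-1}Q^n(S')\le2B^n\nu(S',\sigma).$$

Let $M$ be the mechanism of Lemma 4. The statistic $\sigma F(S')$ is bounded in absolute value by $B^n$ and has mean zero under $\nu$. Its means under $M_P$ and $M_Q$ differ by exactly $\rho\Phi_w(P,Q)$. □

We call $M$ the *substitution mechanism* of $w$. Knowing that $M_P$ is far from $M_Q$ would not ordinarily give a test with few reports, because $P$ is unknown and the output alphabet is large. Lemmas 2 and 3 remove this obstacle.

**Theorem 2.** *For every statistical task on a $B$-bounded box and all $\beta,\gamma\in(0,1)$,*

$$U_n(\beta)\ge\frac{\gamma^2}{KB^n}D_n(\beta+\gamma),\qquad U_n(\beta+\gamma)\le C\,D_n(\beta)^6\ln k,$$

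*where $C$ depends only on $n,B,\epsilon,\gamma$. The upper bound queries each user at most once, by a substitution mechanism or by randomized response.*

*Proof.* For the lower bound, take a protocol with $U$ users and failure probability at most $\beta$. Let $\lambda_Q$ be the law of its answer under $Q$, and take $w_Q$ from Lemma 5. If $\mathrm{TV}(\Pi_P,\Pi_Q)\le\gamma$, then (i) holds with $\beta+\gamma$. Otherwise (ii) holds with $D=KB^nU/\gamma^2$.

For the upper bound, take an admissible $D\le2D_n(\beta)$. Implied constants below depend on $n,B,\epsilon,\gamma$. With $\rho$ from Lemma 6, put

$$\tau=\frac{\rho}{2B^nD},\qquad\xi=\frac{\tau}{16nB^n},\qquad J=\lceil B/\xi^2\rceil=O(D^2).$$

The curator starts from $Q=\pi$ and runs at most $J$ rounds, always with fresh users. Each round will fail with conditional probability at most $\gamma/J$. We analyze the case in which no round fails.

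*Step 1: test the current prior.* Let $M$ be the substitution mechanism of $w_Q$. By Lemmas 2 and 3(a), there is a set $\mathcal N\subseteq R$ with $\ln|\mathcal N|=O(D^2\ln k)$ such that every $P\in R$ has some $P'\in\mathcal N$ with $\mathrm{TV}(M_P,M_{P'})\le\tau/8$.

For $P'\in\mathcal N$ let $E_{P'}=\{y:M_{P'}(y)>M_Q(y)\}$. By Hoeffding's inequality and a union bound, $O(D^4\ln k)$ reports estimate all the differences $M_P(E_{P'})-M_Q(E_{P'})$ within $\tau/4$.

If $P$ satisfies (ii), then $\mathrm{TV}(M_P,M_Q)\ge\tau$. For its representative $P'$,

$$M_P(E_{P'})-M_Q(E_{P'})\ge\mathrm{TV}(M_{P'},M_Q)-\tau/8\ge3\tau/4.$$

So if every estimate is below $\tau/2$, then (i) holds, and the curator stops and answers from $\lambda_Q$. Otherwise it has found a set $E$ with $M_P(E)-M_Q(E)\ge\tau/4$.

*Step 2: find a one-record query.* This reduction follows the idea of [12]. Define

$$\phi_{i,z}(x)=M(E\mid(x,z)_i)\in[0,1],\qquad\delta_{i,z}=E_P\phi_{i,z}-E_Q\phi_{i,z}.$$

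Replacing one record at a time gives

$$\tau/4\le\sum_iE_{z\sim P^{i-1}\times Q^{n-i}}\,\delta_{i,z}\le nB^n\,E|\delta_{i,z}|,$$

where in the last expectation $i$ is uniform and $z\sim Q^{n-1}$. Thus $E|\delta_{i,z}|\ge4\xi$. Since $|\delta_{i,z}|\le1$, we have $|\delta_{i,z}|\ge2\xi$ with probability at least $2\xi$.

The curator draws $O(D\ln 2D)$ pairs $(i,z)$. It estimates each $\delta_{i,z}$ within $\xi/2$, by $\epsilon$-LDP randomized response on one record from each of $O(D^2\ln 2D)$ users. The estimate of largest absolute value identifies a function $\phi:\mathcal X\to[0,1]$ and a sign $\sigma$ with $\sigma(E_P\phi-E_Q\phi)\ge\xi$.

*Step 3: update.* Replace $Q$ by the $|\cdot|_\pi$-projection of $Q+\sigma\xi\phi\pi$ onto $R$. Projection onto a convex set containing $P$ cannot increase the distance to $P$, and

$$|P-Q-\sigma\xi\phi\pi|_\pi^2\le|P-Q|_\pi^2-2\xi^2+\xi^2.$$

Initially $|P-\pi|_\pi^2<B$. So there are fewer than $J$ updates, and the protocol stops within $J$ rounds. It uses $O(D^6\ln k)$ users and fails with probability at most $\beta+\gamma$. It is $\epsilon$-BP-LIP by (3). □

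Definition 3 does not involve $\epsilon$. Hence one fixed budget can be exchanged for another at a cost polynomial in the number of users and $\log k$. Up to the same cost, repeated queries to a user are unnecessary.

## IV. Comparison on Concrete Problems

We now compare the notions on explicit tasks. Let $R_*$ be the 3-bounded box $\{P:\frac1{2k}\le P(x)\le\frac3{2k}\}$.

### A. Estimating Many Correlations

Let $\mathcal X=\{0,1\}^d$, $\chi_s(x)=(-1)^{\langle s,x\rangle}$ and $\mu_s=E_P\chi_s$. The values $\mu_s$ with $s$ of weight at most $j$ determine all $j$-way marginals.

**Theorem 3.** *Let $H$ be a set of $m$ nonzero vectors, and let $\alpha,\beta\in(0,1)$.*

*(a) Let $R$ be $B$-bounded and contain the uniform prior, and put $\rho=(K-1)/(K+B)$. With $n=3$, a noninteractive $\epsilon$-BP-LIP protocol with $\lceil32\rho^{-2}\alpha^{-6}\ln(2m/\beta)\rceil$ users estimates all $\mu_s$, $s\in H$, within $\alpha$ with probability at least $1-\beta$. With $n=2$ the same holds for $|\mu_s|$.*

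*(b) For any $n$ and $\alpha<1/4$, an $\epsilon$-WC-LIP protocol that estimates all $|\mu_s|$, $s\in H$, within $\alpha$ with probability at least $2/3$, for every $P\in R_*$, needs at least $\frac29m(4e^{K+1})^{-n}$ users.*

*Proof.* (a) Given any one record, the XOR of all records takes each value with probability at most $B/k$. Apply Lemma 4 with uniform $\nu$. The report satisfies $E\chi_s(Y)=\rho\mu_s^n$. By Hoeffding's inequality, all $\mu_s^n$ are estimated within $\alpha^3/4$ with probability at least $1-\beta$.

For $n=3$, take cube roots and use $|a-b|^3\le4|a^3-b^3|$. For $n=2$, take square roots of the positive parts of the estimates.

(b) Let $\pi$ be uniform and $P_s=(1+\chi_s/2)\pi$. Accuracy forces $\mathrm{TV}(\Pi_{P_s},\Pi_\pi)\ge1/3$ for each $s\in H$.

Fix $u,y$ and write $f=f_{u,y}$. Let $h$ be the symmetrization of $f/\bar f(\pi)$ over the $n$ positions, so that $E_{\pi^n}h=1$. We first bound $h$. Let $\hat P$ be the empirical distribution of a tuple $S$, and let $Q_t=(1-t)\pi+t\hat P$. For $t<1$, WC-LIP gives

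$$\frac{d}{dt}\bar f(Q_t)=\sum_{i,x}(\hat P(x)-\pi(x))\,E_{Q_t^n}[f\mid\text{record }i\text{ equals }x]\le nK\bar f(Q_t).$$

So $\bar f(\hat P)\le e^{nK}\bar f(\pi)$. Drawing $n$ positions of $S$ with replacement gives a permutation with probability $n!/n^n\ge e^{-n}$. Therefore $h(S)\le e^{n(K+1)}$, and $E_{\pi^n}h^2\le e^{n(K+1)}$.

The functions $F_s=P_s^n/\pi^n-1$ are orthogonal in $L^2(\pi^n)$ and have squared norm at most $(5/4)^n$. The ratio in Lemma 1 for the pair $(P_s,\pi)$ satisfies $L_u^s(y)-1=\langle h,F_s\rangle$. Bessel's inequality gives

$$\sum_{s\in H}(L_u^s(y)-1)^2\le(5/4)^ne^{n(K+1)}.$$

Summing (5) over $s$ yields $2m/9\le U(15e^{K+1}/4)^n$. □

For fixed $n\ge2$, bounding the prior thus reduces the dependence on $m$ from linear to logarithmic. No constant increase of the WC-LIP budget closes this gap.

### B. The Value of One More Record

Fix $t\ge1$. Let $\mathcal X=(\mathbb F_{2^d}\setminus\{0\})\times\{\pm1\}$, so that $k=2(2^d-1)$. Regard $v(z)=(z,z^3,\dots,z^{2t-1})$ as a vector in $\mathbb F_2^{dt}$.

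This is the BCH construction [20]. For any set of at most $2t$ distinct nonzero elements $z$, the vectors $v(z)$ are linearly independent over $\mathbb F_2$. Indeed, if the odd power sums of a nonempty subset vanish up to $2t-1$, squaring shows that all its power sums vanish up to $2t$. This contradicts the nonvanishing of the Vandermonde determinant.

For $s\in\mathbb F_2^{dt}$ define

$$P_s(z,b)=\frac1k\Big(1+\frac b2(-1)^{\langle s,v(z)\rangle}\Big),$$

which is a prior in $R_*$. The task $\mathcal T_t$ is to decide whether $P$ is uniform or equals some $P_s$.

**Theorem 4.** *For the task $\mathcal T_t$ and the box $R_*$:*

*(a) For fixed $t,\epsilon,\beta$ and large $k$, a noninteractive $\epsilon$-BP-LIP protocol with $t+1$ records per user has error at most $\beta$ with $O(\ln k)$ users.*

*(b) Every $\epsilon$-BP-LIP protocol with $n\le t$ records per user and error at most $1/3$ needs at least $k/(18Kn^27^n)$ users.*

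*(c) For $\epsilon'\le1$, an $\epsilon'$-DP curator has error at most $\beta$ with $O(t\ln k+\ln(2/\beta)/\epsilon')$ records, with an absolute implied constant.*

*Proof.* (a) Let $W$ output $(\sum_iv(z_i),\prod_ib_i)$ if the $z_i$ are distinct, and have mass zero otherwise. Given one record, the sum determines the set of the other $t$ points, by linear independence. Under any $P\in R_*$, each point $z$ has probability at most $3\cdot2^{-d}$. So Lemma 4 applies with uniform $\nu$ and $\kappa=2\cdot3^tt!$.

For a report $(a,b)$ consider the statistic $b(-1)^{\langle s,a\rangle}$. Under the uniform prior its mean is zero for every $s$. Under $P_s$ its mean is $\rho2^{-(t+1)}\Pr(z_i\text{ distinct})$, which is at least $\rho2^{-(t+2)}$ for large $k$.

Reject uniformity if some $s$ has empirical mean at least $\rho2^{-(t+3)}$. By Hoeffding's inequality and a union bound over $s$, it suffices to have $O(4^t\rho^{-2}(dt+\ln(2/\beta)))$ users.

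(b) Apply Lemma 5 with $Q$ uniform, and average over uniform $s$. Write $F_s=P_s^n/Q^n-1$. If the $2n$ points $z$ in $S$ and $S'$ are distinct, their signs $(-1)^{\langle s,v(z)\rangle}$ are independent and uniform. In that case $E_sF_s(S)F_s(S')=0$. In all cases $|F_s(S)F_s(S')|\le(9/4)^n$.

By (7), a coincidence between a given position of $S$ and a given position of $S'$ has $w$-mass at most $2/k$. The same holds for two positions within one tuple, because the marginals of $w$ are at most $Q^n$. There are fewer than $2n^2$ pairs of positions. Hence

$$\frac29\le K3^nU\Big(\frac94\Big)^n\frac{4n^2}{k},$$

which gives the claim.

(c) Compute $\max_s\frac1N\sum_jb_j(-1)^{\langle s,v(z_j)\rangle}$, add Laplace noise of scale $2/(N\epsilon')$, and compare with $1/4$. The statistic has sensitivity $2/N$, so this is $\epsilon'$-DP [2]. For the stated $N$, with probability at least $1-\beta/2$ the maximum is below $1/8$ under the uniform prior, and above $3/8$ under $P_s$. The noise is below $1/8$ in absolute value with probability at least $1-\beta/2$. □

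To summarize, fix the budgets and consider sequences of tasks with $k\to\infty$ and $B$ bounded. Call a sequence *feasible* in a model if every fixed failure probability is achievable with $\mathrm{poly}(\log k)$ records. Write $\mathsf{LDP}$ for the feasible sequences under one-record LDP, $\mathsf{BP}_n$ for those under $n$-record BP-LIP, and $\mathsf{DP}$ for those under central DP.

**Corollary 1.** $\mathsf{LDP}\subseteq\mathsf{BP}_1\subsetneq\mathsf{BP}_2\subsetneq\mathsf{BP}_3\subsetneq\cdots$, *and* $\bigcup_n\mathsf{BP}_n\subsetneq\mathsf{DP}$.

*Proof.* LDP implies BP-LIP, and a user may ignore a record. Theorem 4(a) and (b) make each step strict. Theorem 1 gives the inclusion in $\mathsf{DP}$. Theorem 4(b) and (c) with $t=d$ make that inclusion strict. □

### C. The Cost of Simulation

The factor $\ln k$ in Theorem 1 is needed even for one user, and even if the curator may use approximate DP.

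**Proposition 1.** *Let $M$ be the two-record mechanism of Theorem 3(a) on $\{0,1\}^{d+1}$, with box $R_*$ and $\rho=(K-1)/(K+3)$. Fix $\epsilon'$ and $\gamma<\rho/8$, and let $\delta=o(1/d)$. For large $d$, an $(\epsilon',\delta)$-DP algorithm whose output law is within $\gamma$ of $M_P$ in total variation, for all $P\in R_*$, needs more than $d/2$ records.*

*Proof.* Identify the alphabet with $\mathbb F_2^d\times\{\pm1\}$. Let

$$P_s(z,b)=\frac{1+b\chi_s(z)/2}{k},\qquad\psi_s(z,b)=b\chi_s(z)\mathbf 1\{z\ne0\}.$$

The mean of $\psi_s$ under $M_{P_s}$ is $\rho(1-2^{-d})/4$.

Draw $s$ uniformly, run the algorithm on $N$ records $(z_j,b_j)$ from $P_s$, and call its output $(\hat z,\hat b)$. The data depend on $s$ only through the values $\chi_s(z_j)$. If $\hat z$ lies outside the span of the $z_j$, then $\chi_s(\hat z)$ is conditionally uniform and contributes zero to $E\psi_s$.

If $\hat z$ is a nonzero element of that span, then $\hat z\in z_j+\operatorname{span}(z_i:i\ne j)$ for some $j$. Fix $j$, and replace record $j$ in the algorithm's input by a constant. The point $z_j$ is then uniform and independent of the output and the other records, so the event has probability at most $2^{N-d}$. By DP, its original probability is at most $e^{\epsilon'}2^{N-d}+\delta$.

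Thus $E\psi_s(\hat z,\hat b)\le N(e^{\epsilon'}2^{N-d}+\delta)$, which is $o(1)$ when $N\le d/2$. For some $s$, the total variation error is then at least $\rho/8-o(1)$. □

## V. Conclusion

With one record per user, bounding the prior is worth at most a factor of two in the privacy budget [1]. With a fixed number $n\ge2$ of independent records, it can reduce the number of users exponentially, and each additional record gives an exponential gain on some task. For boxes of bounded ratio, the substitution dimension describes these gains up to polynomial factors. A differentially private trusted curator can match all of them with $\mathrm{poly}(U)\log k$ records.

The results concern the amount of data, and the general algorithms are not computationally efficient. We have not optimized the exponents. The main question left open is whether the factor $B^{3n}$ in Theorem 1 can be replaced by a polynomial in $n$.

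## Appendix A
## Proof of Theorem 1

As in [21], we build a small set of candidate priors and select one with the exponential mechanism [22]. Interaction adds a difficulty: the seminorm in which a candidate must be accurate depends on the candidate itself. We handle this with an energy increment argument of the kind used in [23].

*Step 1: a seminorm for each prior.* For $Q\in R$ and a user $u$, define

$$M^{u,Q}(y\mid S)=f_{u,y}(S)\prod_{v\ne u}\bar f_{v,y}(Q).$$

This mechanism runs the protocol with all other users drawn from $Q$. It is $\epsilon$-BP-LIP by (3). In the notation of Lemma 1, $M^{u,Q}_Q=\Pi_Q$ and $M^{u,Q}_P=L_u\Pi_Q$.

Apply Lemma 2 to each $M^{u,Q}$, and let $A_x^Q$ be the block diagonal matrix formed from the $U$ resulting matrices. Put

$$\|h\|_Q=\Big\|\sum_xh(x)A_x^Q\Big\|,\qquad\ell=\ln(2Unk^n),\qquad\eta=\frac{\gamma}{3nUB^{(n-1)/2}}.$$

By (4) and (6), for all $P,Q\in R$,

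$$\mathrm{TV}(\Pi_P,\Pi_Q)\le\frac{nU}2B^{(n-1)/2}\|P-Q\|_Q=\frac{\gamma}{6\eta}\|P-Q\|_Q. \tag{8}$$

Since $\|A^Q_x\|\le\sqrt K$, Cauchy–Schwarz also gives

$$\|h\|_Q\le\sqrt K\sum_x|h(x)|\le\sqrt K\,|h|_\pi. \tag{9}$$

*Step 2: the candidates.* For each $Q$, fix a cover of $R$ by $\exp(O(KB\ell/\eta^2))$ closed $\|\cdot\|_Q$-balls of radius $\eta$, using Lemma 3(a). Build a tree of depth $J=\lceil KB/\eta^2\rceil$ as follows.

- Each node is a nonempty compact convex subset of $R$, and the root is $R$.
- The label of a node is its element of least $|\cdot|_\pi$ norm.
- The children of a node with label $Q$ are its nonempty intersections with the balls of the cover for $Q$.

Let $\mathcal N$ be the set of labels. It does not depend on the data, and

$$\ln|\mathcal N|=O(K^2B^2\ell/\eta^4).$$

Given $P\in R$, follow a path from the root to depth $J$ through nodes that contain $P$. Let its labels be $Q_0,\dots,Q_J$. The point $Q_j$ has least norm in a convex set containing $Q_{j+1}$, so

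$$|Q_{j+1}|_\pi^2\ge|Q_j|_\pi^2+|Q_{j+1}-Q_j|_\pi^2.$$

All these squared norms are at most $B$. Hence some $j<J$ has $|Q_{j+1}-Q_j|_\pi^2\le B/J\le\eta^2/K$. By (9), $\|Q_{j+1}-Q_j\|_{Q_j}\le\eta$. Moreover, $P$ and $Q_{j+1}$ lie in one $\|\cdot\|_{Q_j}$-ball of radius $\eta$. Therefore

$$\min_{Q\in\mathcal N}\|P-Q\|_Q\le3\eta. \tag{10}$$

*Step 3: private selection.* Let $\hat P$ be the empirical distribution of the curator's $N$ records. Output $Q\in\mathcal N$ with probability proportional to

$$\exp\Big(-\frac{\epsilon'N}{4\sqrt K}\|\hat P-Q\|_Q\Big).$$

By (9), replacing one record changes each score $\|\hat P-Q\|_Q$ by at most $2\sqrt K/N$. Each weight, and their sum, then changes by a factor of at most $e^{\epsilon'/2}$. So the algorithm is $\epsilon'$-DP on all datasets.

Take

$$N=\left\lceil\frac{32K}{\epsilon'\eta^2}\Big(\ell+\ln\frac{2|\mathcal N|}{\gamma}\Big)\right\rceil.$$

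For each $Q\in\mathcal N$, Lemma 3(b) gives $E\|\hat P-P\|_Q\le\eta/2$. McDiarmid's bounded differences inequality then gives

$$\Pr(\|\hat P-P\|_Q>\eta)\le e^{-N\eta^2/(8K)}\le\frac{\gamma}{2|\mathcal N|}.$$

So with probability at least $1-\gamma/2$, all these deviations are at most $\eta$.

For any dataset, the selected score exceeds the minimum score by more than $\eta$ with probability at most $|\mathcal N|e^{-\epsilon'N\eta/(4\sqrt K)}\le\gamma/2$.

Outside these two events, (10) shows that the minimum score is at most $4\eta$. The selected score is then at most $5\eta$, so the selected $Q$ satisfies $\|P-Q\|_Q\le6\eta$. By (8), $\mathrm{TV}(\Pi_P,\Pi_Q)\le\gamma$.

Finally, $N=O(K^3B^2\ell/(\epsilon'\eta^6))$ and $\ell=O(nU\ln k)$. Substituting the value of $\eta$ gives the stated bound. □
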